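\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\emph{#1. }}{\hfill\ensuremath{\blacksquare}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Toep}{Toep}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Error Bound for\\ Quantized Toeplitz Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the estimation of a Toeplitz covariance matrix from Gaussian samples that are observed on a ruler and quantized with a triangular dither.
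We give a short, elementary proof of the operator norm bound of Xu and Yang, for all rulers, quantization levels and deviation levels.
A circulant embedding reduces the error to $d$ quadratic forms, where $d$ is the dimension.
Each form is then bounded by one induction that treats the signal and the quantization noise alike.
The proof uses neither the Hanson--Wright inequality, nor Bernstein's inequality, nor a covering argument.
It gives explicit constants and lowers the prefactor of the tail bound from $32\pi d^2$ to $2d$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} tasks in array processing and time series analysis start from the covariance matrix $T$ of a stationary signal.
Stationarity makes $T$ a \textit{symmetric Toeplitz matrix}, and this allows two savings in hardware.
The signal may be observed on a \textit{ruler}, a set of positions among which every distance occurs.
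Each observed entry may also be quantized coarsely, provided that a random \textit{dither} is added first.

Xu and Yang \cite{xu2024bit} combined the two savings.
Their main result \cite[Theorem~11]{xu2024bit} is a tail bound for a simple unbiased estimator $\hat T$ built from $n$ samples, a ruler $R$ and a quantization level $\Delta$.
For $n\gtrsim\log(d/\delta)$ it gives
\begin{equation}
\|T-\hat T\|_2\lesssim(\|T\|_2+\Delta^2)\sqrt{\frac{\phi(R)\log(d/\delta)}{n}}
\end{equation}
with probability at least $1-\delta$, where $\phi(R)$ measures how well $R$ covers the distances.
Their trade-offs among the number of samples, the number of entries per sample and the resolution rest on this bound.

The main obstacle in proving it is dependence.
The entries of the signal are correlated, and the law of the quantization noise depends on the signal.
We show that both difficulties disappear when the coordinates of the whitened signal, followed by those of the noise, are revealed one at a time.

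\subsection{Relations to Prior Art}
For unquantized data, ruler-based estimation was analyzed by Eldar, Li, Musco and Musco \cite{eldar2020sample}.
We take from them, as \cite{xu2024bit} does, the observation that the spectral density of the error at a fixed frequency is a quadratic form whose squared Frobenius norm is $O(\phi(R))$.
The moments of the noise under triangular dither are classical \cite{gray1993dithered} and were applied to covariance estimation in \cite{chen2023quantizing}.

The proof in \cite[Appendix~B]{xu2024bit} bounds the operator norm by the supremum of the spectral density, as in \cite{meckes2007spectral}.
It then controls each lag by Bernstein's inequality, controls each frequency by the Hanson--Wright inequality \cite{rudelson2013hanson}, and joins the two estimates through a derivative bound on a net of order $d^2$ points.
The Hanson--Wright inequality is stated there for independent entries, but is applied to the quantized sample, whose entries are dependent unless $T$ is diagonal.
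That step therefore needs a further argument.

In later work on complex data, Xu, Zheng and Yang \cite{xu2025compressive} handle the dependence by conditioning on the signal and estimating the parts of the quadratic form separately, with Hoeffding's inequality for the cross term and the Hanson--Wright inequality for the noise term.
Their bound \cite[Theorem~5]{xu2025compressive} again builds on estimates for the individual lags.
It has a prefactor of order $d^2$ and an exponent that stops growing for large deviations.
Cheng and Chen \cite{cheng2026fixed} study a different estimator, for undithered one-bit data, by means of Wiener chaos expansions.

The argument closest to our induction is Ziemann's proof of the Hanson--Wright inequality \cite{ziemann2025elementary}, which also integrates out one coordinate at a time.
There the diagonal is split off and bounded separately, the coordinates in the remaining part are replaced by Gaussians, and the resulting Gaussian form is diagonalized.
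Sk\'orski \cite{skorski2027sharp} obtains sharp constants by a refined Gaussian replacement.
Both results are stated for independent coordinates.
We keep the diagonal and make no replacement: the term produced by each integration is absorbed into the matrix as a rank-one update.
Finally, circulant embedding is a standard device, used for instance in \cite[Appendix~G]{chen2015exact} to bound the norm of a random Toeplitz matrix.

\subsection{Our Contributions}
The estimator and the form of the bound are those of \cite{xu2024bit}.
Our contribution is the proof, which has the following features.

\emph{1) One concentration argument.}
The theorem needs only a bound on quadratic forms in terms of the Frobenius norm.
We prove such a bound by an induction of a few lines that does not require independence.
The signal, cross and noise terms are never separated.
The only probabilistic result we quote, beyond Markov's inequality, is Hoeffding's lemma for one bounded variable.

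\emph{2) No covering argument.}
The operator norm is bounded directly by the spectral density at $d$ frequencies.
This removes the net, the derivative bound and the analysis of individual lags.

\emph{3) The full statement with explicit constants.}
We obtain both the sub-Gaussian and the sub-exponential range of the tail bound, with prefactor $2d$, for every positive semidefinite Toeplitz matrix $T$.

\subsection{Notations}
We write $[d]=\{0,\ldots,d-1\}$.
The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.
For $\bs a\in\mathbb R^d$, the matrix $\Toep(\bs a)$ has $(j,k)$ entry $a_{|j-k|}$.
For $R\subset[d]$, the restrictions of a vector $\bs x$ and a matrix $T$ to the indices in $R$ are $\bs x_R$ and $T_R$.

\subsection{Organization}
Section~\ref{sec:prel} recalls rulers and dithered quantization, and Section~\ref{sec:prob} describes the problem and the estimator.
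Section~\ref{sec:anal} states two lemmas and the error bound, and Section~\ref{sec:conc} concludes.
Complete proofs are given in the appendices.

\section{Preliminaries}\label{sec:prel}
This section fixes the terminology, which follows \cite{eldar2020sample, xu2024bit}.

\subsection{Rulers and the Coverage Coefficient}
\begin{definition}
For $R\subset[d]$ and $s\in[d]$, let $R_s=\{(j,k)\in R\times R:|j-k|=s\}$.
We call $R$ a \textit{ruler} if no $R_s$ is empty.
Its \textit{coverage coefficient} is
\begin{equation}
\phi(R)=\sum_{s=1}^{d-1}\frac1{|R_s|}.
\end{equation}
\end{definition}

We assume $d\ge2$ throughout, since the error bound divides by $\phi(R)$.
Every ruler then has $|R_{d-1}|=2\le|R_0|$, so
\begin{equation}\label{eq:zero_lag}
1/|R_0|\le\phi(R).
\end{equation}

\subsection{Quantization with Triangular Dither}
\begin{definition}
For $\Delta>0$, let $\mathcal Q_\Delta(x)=\Delta(\lfloor x/\Delta\rfloor+1/2)$.
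A \textit{triangular dither} $\tau$ is the sum of two independent variables, each uniform on $[-\Delta/2,\Delta/2]$.
The quantized value of $x$ is $\dot x=\mathcal Q_\Delta(x+\tau)$, and the \textit{quantization noise} is $\xi=\dot x-x$.
\end{definition}

The noise is bounded, so we can use \textit{Hoeffding's lemma} \cite{hoeffding1963probability}: if a random variable $W$ has mean zero and takes its values in an interval of length $\ell$, then
\begin{equation}\label{eq:hoeffding}
\E e^{W}\le e^{\ell^2/8}.
\end{equation}

\section{The Ruler-based Quantized Estimator}\label{sec:prob}
We now describe the setting of \cite{xu2024bit}.

\begin{problem}\label{prob}
Let $T=\Toep(\bs a)\in\mathbb R^{d\times d}$ be positive semidefinite, and let $\bs x^{(1)},\ldots,\bs x^{(n)}$ be independent $\mathcal N(0,T)$ vectors.
Fix $\Delta>0$ and a ruler $R$.
Put $\dot x_j^{(l)}=\mathcal Q_\Delta(x_j^{(l)}+\tau_j^{(l)})$, where the $\tau_j^{(l)}$ are triangular dithers, independent of one another and of the samples.
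The task is to estimate $T$ in operator norm from $\dot{\bs x}_R^{(1)},\ldots,\dot{\bs x}_R^{(n)}$.
\end{problem}

\begin{definition}
The estimator of Xu and Yang is $\hat T=\Toep(\hat{\bs a})$, where
\begin{equation}\label{eq:estimator}
\hat a_s=\frac1{n|R_s|}\sum_{l=1}^n\sum_{(j,k)\in R_s}\dot x_j^{(l)}\dot x_k^{(l)}-\frac{\Delta^2}4\,\mathbb I(s=0),\qquad s\in[d].
\end{equation}
\end{definition}

\section{Non-asymptotic Analysis of $\hat T$}\label{sec:anal}
In this section, we first bound quadratic forms in dependent variables and then apply the result to $\hat T$.

\subsection{An Exponential Moment Bound for Quadratic Forms}
As a function of one coordinate, a quadratic form is a polynomial of degree at most two.
This suggests the following one-dimensional condition.

\begin{definition}
Let $\sigma\in[0,1]$.
The law of a real random variable $Z$ is \textit{$\sigma$-admissible} if
\begin{equation}\label{eq:admissible}
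\E\exp\left(\alpha(Z^2-\sigma^2)+2\beta Z\right)\le\exp(4\alpha^2+4\beta^2)
\qquad\text{for all } |\alpha|\le\tfrac14,\ \beta\in\mathbb R.
\end{equation}
\end{definition}

Both sources of randomness in Problem~\ref{prob} satisfy it.

\begin{lemma}\label{lem:scalar}
(a) The standard normal law is $1$-admissible.
(b) For every fixed $x\in\mathbb R$ and a triangular dither $\tau$, the law of $(\mathcal Q_\Delta(x+\tau)-x)/\Delta$ is $\frac12$-admissible.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

The law in (b) changes with $x$, but its parameter $\sigma=\frac12$ does not.
This is all that the next lemma asks for.

\begin{lemma}\label{lem:quadratic}
Let $\sigma_1,\ldots,\sigma_m\in[0,1]$ be constants.
Let $\bs z=(z_1,\ldots,z_m)^\top$ be a random vector such that, for each $i$, the conditional law of $z_i$ given $z_1,\ldots,z_{i-1}$ is almost surely $\sigma_i$-admissible.
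For a symmetric matrix $B\in\mathbb R^{m\times m}$, put
\begin{equation}
q_B(\bs z)=\bs z^\top B\bs z-\sum_{i=1}^m\sigma_i^2B_{i,i}.
\end{equation}
If $\|B\|_F\le1/9$, then
\begin{equation}
\E\exp\left(q_B(\bs z)\right)\le\exp\left(4\|B\|_F^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Integrating out $z_m$ leaves a form of the same kind in $m-1$ variables, and the decrease in the squared Frobenius norm pays for the step.
See Appendix~\ref{app:quadratic}.
\end{proof}

\subsection{Upper Bound in Operator Norm}
The following is \cite[Theorem~11]{xu2024bit}, with explicit constants and with $2d$ in place of $32\pi d^2$.

\begin{theorem}\label{thm:main}
In the setting of Problem~\ref{prob}, let $\K=4\|T\|_2+8\Delta^2$.
For every $t>0$,
\begin{equation}\label{eq:tail}
\Prob\left\{\|T-\hat T\|_2\ge t\right\}\le2d\exp\left(-\frac{n\kappa}8\right),
\qquad
\kappa=\min\left(\frac{t^2}{\K^2\phi(R)},\frac t{\K\sqrt{\phi(R)}}\right).
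\end{equation}
Consequently, if $\delta\in(0,1]$ and $n\ge16\log(d/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|T-\hat T\|_2\le4\K\sqrt{\frac{\phi(R)\log(d/\delta)}n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bs e=\hat{\bs a}-\bs a$, and consider its spectral density
\begin{equation}\label{eq:density}
L_{\bs e}(\theta)=e_0+2\sum_{s=1}^{d-1}e_s\cos(2\pi s\theta).
\end{equation}
The error $\|T-\hat T\|_2$ is at most the largest of $d$ values of $|L_{\bs e}|$.
At each frequency, $L_{\bs e}$ is an average of $n$ independent copies of a form $q_B(\bs z)$, in which $\bs z$ lists the whitened signal and then the normalized noise.
Lemma~\ref{lem:quadratic} and Markov's inequality finish the proof.
Appendix~\ref{app:main} carries out these three steps.
\end{proof}

\begin{remark}
The proof uses $\K$ only through the inequality $4(\|T_R\|_2+\Delta^2)\le\K$.
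Hence $\|T\|_2$ may be replaced by $\|T_R\|_2$ in Theorem~\ref{thm:main}.
This is the version needed for the low-rank case in \cite[Section~VI-A]{xu2024bit}.
\end{remark}

As a by-product of their proof, Xu and Yang also bound $L_{\bs e}$ at all frequencies \cite[Remark~12]{xu2024bit}.
We do not need this for Theorem~\ref{thm:main}, but it is easily recovered.

\begin{corollary}\label{cor:density}
With the notation of Theorem~\ref{thm:main} and \eqref{eq:density},
\begin{equation}
\Prob\left\{\sup_{\theta\in[0,1]}|L_{\bs e}(\theta)|\ge t\right\}\le8d^2\exp\left(-\frac{n\kappa}{32}\right).
\end{equation}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

\section{Conclusion}\label{sec:conc}
We have derived the operator norm bound for quantized Toeplitz covariance estimation from a circulant embedding, two one-dimensional computations and one induction.
The proof also shows what is required of the quantizer.
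Given the signal and the earlier noise entries, each noise entry should be centered and bounded, with a variance known in advance.
The rest of its law may depend on the signal in any way.
Since Lemma~\ref{lem:quadratic} does not involve the Toeplitz structure, it may also be useful for other structured covariance estimators based on dithered data.

\appendix

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
(a) Let $Z\sim\mathcal N(0,1)$ and $|\alpha|\le1/4$.
Completing the square and using $\log y\le y-1$, we get
\begin{equation}
\log\E e^{\alpha(Z^2-1)+2\beta Z}
=-\alpha+\frac12\log\frac1{1-2\alpha}+\frac{2\beta^2}{1-2\alpha}
\le\frac{2\alpha^2+2\beta^2}{1-2\alpha}
\le4\alpha^2+4\beta^2.
\end{equation}

(b) By scaling, we may take $\Delta=1$.
Let $u=x-\mathcal Q_1(x)\in[-\frac12,\frac12)$.
The variable in question is $Z=J-u$, where $J=\lfloor\frac12+u+\tau\rfloor\in\{-1,0,1\}$.
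The dither is symmetric, and $\Prob\{\tau\ge y\}=(1-y)^2/2$ for $y\in[0,1]$.
Therefore
\begin{equation}
\Prob\{J=\pm1\}=\tfrac12\left(\tfrac12\pm u\right)^2,\qquad \E J=u,\qquad \E J^2=\tfrac14+u^2,
\end{equation}
so $\E Z=0$ and $\E Z^2=\frac14$.
Moreover, $Z$ lies in an interval of length $2$, and $Z^2\in[0,4]$.
Thus $\alpha(Z^2-\frac14)+2\beta Z$ has mean zero and lies in an interval of length $\ell=4|\alpha|+4|\beta|$.
Since $\ell^2/8\le4\alpha^2+4\beta^2$, the claim follows from \eqref{eq:hoeffding}.

\subsection{Proof of Lemma~\ref{lem:quadratic}}\label{app:quadratic}
We use induction on $m$, the case $m=0$ being trivial.
Let $\bs z'=(z_1,\ldots,z_{m-1})^\top$ and write
\begin{equation}
B=\begin{pmatrix}B'&\bs v\\ \bs v^\top&\alpha\end{pmatrix},\qquad \tilde B=B'+4\bs v\bs v^\top.
\end{equation}
Then $q_B(\bs z)=q_{B'}(\bs z')+\alpha(z_m^2-\sigma_m^2)+2(\bs v^\top\bs z')z_m$, and $|\alpha|\le1/9$.
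Condition on $\bs z'$ and apply \eqref{eq:admissible} with $\beta=\bs v^\top\bs z'$.
This gives
\begin{equation}\label{eq:step}
\E e^{q_B(\bs z)}
\le e^{4\alpha^2}\,\E e^{q_{B'}(\bs z')+4(\bs v^\top\bs z')^2}
\le e^{4\alpha^2+4\|\bs v\|_2^2}\,\E e^{q_{\tilde B}(\bs z')},
\end{equation}
where the second inequality uses $q_{B'}(\bs z')+4(\bs v^\top\bs z')^2=q_{\tilde B}(\bs z')+4\sum_{i<m}\sigma_i^2v_i^2$ and $\sigma_i\le1$.

From $\|B\|_F^2=\|B'\|_F^2+2\|\bs v\|_2^2+\alpha^2\le\frac1{81}$ we get $8\|B'\|_F+16\|\bs v\|_2^2\le\frac89+\frac8{81}<1$.
Hence
\begin{equation}\label{eq:decrease}
\|\tilde B\|_F^2
\le\left(\|B'\|_F+4\|\bs v\|_2^2\right)^2
\le\|B'\|_F^2+\|\bs v\|_2^2
=\|B\|_F^2-\alpha^2-\|\bs v\|_2^2.
\end{equation}
In particular $\|\tilde B\|_F\le1/9$, so the induction hypothesis gives $\E e^{q_{\tilde B}(\bs z')}\le e^{4\|\tilde B\|_F^2}$.
By \eqref{eq:decrease}, the right-hand side of \eqref{eq:step} is then at most $e^{4\|B\|_F^2}$.

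\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Reduction to $d$ frequencies}
The matrix $\hat T-T=\Toep(\bs e)$ is the leading $d\times d$ block of the symmetric circulant matrix of order $2d-1$ with first row $(e_0,e_1,\ldots,e_{d-1},e_{d-1},\ldots,e_1)$.
The eigenvalues of a circulant matrix are the discrete Fourier transform of its first row, which here gives $L_{\bs e}(p/(2d-1))$ for the integers $|p|\le d-1$.
Since $L_{\bs e}$ is even,
\begin{equation}\label{eq:circulant}
\|T-\hat T\|_2\le\max_{p\in[d]}\left|L_{\bs e}\left(\frac p{2d-1}\right)\right|.
\end{equation}

\subsubsection{One frequency as a quadratic form}
Fix $\theta\in\mathbb R$, and put $w_0=1$ and $w_s=2\cos(2\pi s\theta)$ for $s\ge1$.
Let $M$ be the symmetric matrix indexed by $R$ with $M_{j,k}=w_s/|R_s|$ for $(j,k)\in R_s$.
Then $\tr(MT_R)=\sum_sw_sa_s$ and $\tr(M)=1$, so \eqref{eq:estimator} gives
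\begin{equation}
L_{\bs e}(\theta)=\sum_{s=0}^{d-1}w_s(\hat a_s-a_s)=\frac1n\sum_{l=1}^nY_l,
\qquad
Y_l=\dot{\bs x}_R^{(l)\top}M\dot{\bs x}_R^{(l)}-\tr(MT_R)-\frac{\Delta^2}4\tr(M).
\end{equation}
The $Y_l$ are i.i.d., so we consider one sample and drop the index $l$.
We may realize it as $\bs x_R=T_R^{1/2}\bs g$, with $\bs g\sim\mathcal N(0,I_{|R|})$ independent of the dither.
With $\bs\xi_R=\dot{\bs x}_R-\bs x_R$, we have
\begin{equation}
\dot{\bs x}_R=A\bs z,\qquad
A=\begin{pmatrix}T_R^{1/2}&\Delta I_{|R|}\end{pmatrix},\qquad
\bs z=\begin{pmatrix}\bs g\\ \bs\xi_R/\Delta\end{pmatrix}.
\end{equation}
The first $|R|$ coordinates of $\bs z$ are independent and standard normal.
The coordinates preceding $\xi_j/\Delta$ determine $x_j$, and they are jointly independent of $\tau_j$.
By Lemma~\ref{lem:scalar}, the vector $\bs z$ therefore satisfies the hypothesis of Lemma~\ref{lem:quadratic}, with $\sigma_i=1$ on the first block and $\sigma_i=\frac12$ on the second.

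Let $B=A^\top MA$.
Its diagonal blocks have traces $\tr(MT_R)$ and $\Delta^2\tr(M)$, so $Y=q_B(\bs z)$.
Also, $\|A\|_2^2=\|T_R\|_2+\Delta^2\le\K/4$, and $\|M\|_F^2=\sum_sw_s^2/|R_s|\le5\phi(R)$ by \eqref{eq:zero_lag}.
Writing $b=\K\sqrt{\phi(R)}$, we obtain
\begin{equation}\label{eq:frobenius}
\|B\|_F\le\|A\|_2^2\|M\|_F\le\frac{\sqrt5}4\,b\le\frac35\,b.
\end{equation}

\subsubsection{The tail bound}
Let $\rho=\min(t/b,1)$ and $\lambda=\rho/(6b)$.
Then $\lambda t=\kappa/6$ and $\rho^2\le\kappa$, while \eqref{eq:frobenius} gives $\|\lambda B\|_F\le\rho/10<1/9$.
Lemma~\ref{lem:quadratic}, applied to $\pm\lambda B$, yields $\E e^{\pm\lambda Y}\le e^{\rho^2/25}\le e^{\kappa/25}$.
By Markov's inequality and the independence of the samples,
\begin{equation}\label{eq:pointwise}
\Prob\{|L_{\bs e}(\theta)|\ge t\}
\le e^{-n\lambda t}\left[(\E e^{\lambda Y})^n+(\E e^{-\lambda Y})^n\right]
\le2e^{-n\kappa(1/6-1/25)}
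\le2e^{-n\kappa/8}.
\end{equation}
A union bound over the $d$ frequencies in \eqref{eq:circulant} proves \eqref{eq:tail}.

Finally, let $n\ge16\log(d/\delta)$ and take $t=4b\sqrt{\log(d/\delta)/n}\le b$.
Then $n\kappa/8=2\log(d/\delta)$, and the bound in \eqref{eq:tail} equals $2\delta^2/d\le\delta$.
This proves \eqref{eq:rate}.

\subsection{Proof of Corollary~\ref{cor:density}}\label{app:density}
Let $N=4d^2$ and $\mu=\max_{p\in[N]}|L_{\bs e}(p/N)|$.
Since $N\ge2d-1$, discrete Fourier inversion gives
\begin{equation}
e_s=\frac1N\sum_{p\in[N]}L_{\bs e}(p/N)\cos(2\pi sp/N),\qquad s\in[d].
\end{equation}
Hence $|e_s|\le\mu$, and $|L_{\bs e}'|\le2\pi d^2\mu$ everywhere.
Every $\theta$ is within $1/(2N)$ of some $p/N$ modulo $1$, so $\sup_\theta|L_{\bs e}(\theta)|\le(1+\pi/4)\mu\le2\mu$.
Now apply \eqref{eq:pointwise} at these $N$ points with $t/2$ in place of $t$, which divides $\kappa$ by at most $4$, and take a union bound.

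\begin{thebibliography}{99}

\bibitem{xu2024bit}
H.~Xu and Z.~Yang, ``Bit efficient Toeplitz covariance estimation,'' arXiv:2412.12678, 2024.

\bibitem{eldar2020sample}
Y.~C. Eldar, J.~Li, C.~Musco, and C.~Musco, ``Sample efficient Toeplitz covariance estimation,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)}, 2020; arXiv:1905.05643.

\bibitem{gray1993dithered}
R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~805--812, 1993.

\bibitem{chen2023quantizing}
J.~Chen, M.~K. Ng, and D.~Wang, ``Quantizing heavy-tailed data in statistical estimation: (Near) minimax rates, covariate quantization, and uniform recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~3, 2024.

\bibitem{meckes2007spectral}
M.~W. Meckes, ``On the spectral norm of a random Toeplitz matrix,'' \emph{Electron. Commun. Probab.}, vol.~12, pp.~315--325, 2007.

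\bibitem{rudelson2013hanson}
M.~Rudelson and R.~Vershynin, ``Hanson-Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~82, pp.~1--9, 2013.

\bibitem{xu2025compressive}
H.~Xu, W.~Zheng, and Z.~Yang, ``Compressive Toeplitz covariance estimation from few-bit quantized measurements with applications to DOA estimation,'' arXiv:2512.22527, 2025.

\bibitem{cheng2026fixed}
Z.~Cheng and S.~Chen, ``Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling,'' arXiv:2606.11110, 2026.

\bibitem{ziemann2025elementary}
I.~Ziemann, ``An elementary proof of the Hanson-Wright inequality,'' arXiv:2509.00881, 2025.

\bibitem{skorski2027sharp}
M.~Sk\'orski, ``A sharp Hanson-Wright inequality by diagonal tilting,'' arXiv:2612.51047.

\bibitem{chen2015exact}
Y.~Chen, Y.~Chi, and A.~J. Goldsmith, ``Exact and stable covariance estimation from quadratic sampling via convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~7, 2015; arXiv:1310.0807.

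\bibitem{hoeffding1963probability}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
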